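# On the Price of Avoiding Cross Products in Left-Deep Processing Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross products can make a left-deep processing tree cheaper, but admitting them makes join ordering NP-complete already for star queries [3]. We determine how much an optimizer can lose by rejecting them. We use the standard model of independent selectivities and assume that the query graph is connected and that every subquery has size at least one. The cost of a plan is the total size of its inputs and intermediate results.

Let the best left-deep tree for n relations have cost M. We show that the best one without cross products costs at most n·M^{O(√n)}. The order √n of the exponent is attained, even on planar query graphs of degree four. For tree queries, the worst exponent is ½ log₂ n up to an additive constant. If c cross products are admitted, the same results hold with m = n/(c+2) in place of n. For query graphs of treewidth at most k ≤ √m, the worst exponent is Θ(k log(2m/k²)).

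Bushy trees behave differently. Under the same assumptions, cross products never reduce the size of the largest input or intermediate result, and they save at most a factor of n.

## 1 Introduction

Since System R [16], optimizers have narrowed their search by avoiding cross products. For tree queries, an optimal left-deep tree without cross products can be found in polynomial time [7, 8]. Ono and Lohman observed that the restriction can exclude the best plan [11], and Vance and Maier showed how to search without it [20]. Cluet and Moerkotte proved that lifting it makes the left-deep problem NP-complete even for star queries [3]. They also gave an algorithm for stars whose running time is governed by the number of cross products considered. Later work established hardness for bushy trees [15], hardness of approximation [1], and approximation schemes for queries consisting of cross products only [12].

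These results tell us what it costs to search for cross products. We ask how much they can save, and how much of the saving is obtained with only c of them.

The closest earlier work concerns arbitrary databases. Tay gave sufficient conditions under which an optimal plan needs no cross product [19]. Morishita showed that the best join expression without cross products can be worse than the optimum by an arbitrarily large factor, and that semijoins and projections repair the loss [10]. We know of no tight bound on the loss in the selectivity model of [3].

As the ratio of the two left-deep optima is unbounded, we compare their exponents. Trivially, the restricted optimum is at most about the n-th power of the unrestricted one. We show that the true order of the exponent is √n, provided that no subquery has size below one. This proviso holds whenever the statistics are exact and the answer is non-empty. Our cost function is the function C_out of [3] plus the sizes of the base relations. The added term is the same for all plans, so it does not change which plans are optimal.

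The proofs interpret logarithms of result sizes as cuts in a directed graph. The question then becomes one about the price of connectivity for directed cutwidth, a parameter introduced in [2]. For pathwidth, Dereniowski showed that connectivity costs only a factor of about two [5]. The directed situation is different: our worst instances have width zero when connectivity is not required.

Section 2 fixes the model, shows that its assumptions are needed, and settles the bushy case. Section 3 treats left-deep trees for general query graphs. Section 4 treats trees and tree-like graphs, and Section 5 lists open questions.

## 2 Preliminaries and First Results

### 2.1 Join Ordering with Few Cross Products

A *query* consists of a connected query graph G = (V, E) on n ≥ 2 relations, a size n_v for each node v, and a selectivity 0 < f_{u,v} < 1 for each edge. The *size* of a set S ⊆ V is

$$|S| := \prod_{v\in S} n_v \prod_{\{u,v\}\in E,\ u,v\in S} f_{u,v}.$$

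The number of elements of S is written #S. Connectivity and components of S refer to the subgraph induced by S. All logarithms are to base 2.

**Definition 1.** A query is *non-degenerate* if |S| ≥ 1 for all S ⊆ V.

A left-deep tree is a sequence s = s₁…s_n of all relations. Its cost is

$$C(s) := \sum_{v\in V} n_v + C_{out}(s), \qquad C_{out}(s) := \sum_{i=2}^n |s_1\ldots s_i|.$$

A *start* of a sequence is a node that has no neighbor among its predecessors. Every start other than the first node is a cross product. A sequence with only one start is *connected*.

Let OPT be the least cost of a sequence, and OPT_c the least cost of a sequence with at most c cross products, where 0 ≤ c ≤ n−2.

**Definition 2.** The *exponent* e_c(G) is the infimum of all e ≥ 1 for which there is a constant γ such that OPT_c ≤ γ·OPT^e for all non-degenerate queries with query graph G.

All our upper bounds hold with γ = n.

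### 2.2 On the Assumptions

We assume non-degeneracy and the product formula for sizes. Without either of them, the trivial exponent n has the right order.

**Observation 3.** *Let n ≥ 6 be even. If degenerate queries are admitted, the exponent e₀ of the chain with n nodes is at least n/2 − 1. If sizes are instead measured in arbitrary databases with a non-empty answer, it is at least (n−2)/4.*

*Proof.* In a connected sequence for the chain R₁, …, R_n, the first n−1 relations omit R₁ or R_n.

For the first claim, give all relations size q. Give the first and last edge selectivity q^{−n/2}, and all other edges selectivity ½. All intermediate results of R₁R₂R_nR_{n−1}R₃…R_{n−2} have size at most 1. Omitting R₁ or R_n gives size q^{n/2−1}/2^{n−3}. Now let q grow.

For the second claim, let h = n/2 and let R_i have attributes x_{i−1}, x_i over {0, …, q}. Put R₁ = R_n = {(0,0)}. For 1 < i ≤ h, let R_i contain all pairs satisfying x_{i−1} = 0 ⇒ x_i = 0. For h < i < n, use the converse implication. The relations have O(q²) tuples, and every prefix of R₁…R_hR_n…R_{h+1} has one tuple. Omitting R₁ or R_n gives at least q^{h−1} tuples. ∎

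### 2.3 Bushy Trees

A bushy tree is a binary tree whose leaves are the relations. Each node stands for the set of leaves below it, and the cost is the sum of the sizes of all nodes. An inner node is a cross product if no edge of G joins its two children.

We use the ρ-order that Cluet and Moerkotte apply to the satellites of a star [3].

**Observation 4.** *Let Y, X₁, …, X_p be disjoint sets with no edge between different X_i. The X_i can be added to Y in such an order that every set obtained has size at most max(|Y|, |Y ∪ X₁ ∪ … ∪ X_p|).*

Indeed, adding X_i always multiplies the size by ρ_i = |Y ∪ X_i|/|Y|. In increasing order of ρ_i, the sizes first fall and then rise.

**Theorem 5.** *If a non-degenerate query has a bushy tree whose nodes all have size at most μ, then it has such a tree without cross products. Hence, excluding cross products raises the optimal bushy cost by at most a factor of n.*

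*Proof.* Call a set S *good* if |S| ≤ μ and each component of S has a tree without cross products whose nodes all have size at most μ. Single relations are good. By induction over the given tree, it suffices to show that S ∪ S′ is good whenever S and S′ are disjoint and good and |S ∪ S′| ≤ μ.

Suppose first that S′ is connected. Let K be the component of S ∪ S′ containing S′. It consists of S′ and the components of S adjacent to S′. By non-degeneracy,

$$|K| \le |K|\cdot|(S\cup S')\setminus K| = |S\cup S'| \le \mu.$$

Join these components to S′ in the order of Observation 4. No join is a cross product, and no size exceeds μ. The other components of S ∪ S′ are components of S. Thus S ∪ S′ is good.

For general S′, add its components to S in the order of Observation 4. Each set obtained has size at most μ, and so is good by the first case.

For the cost bound, start from an optimal tree and let μ be its largest node size. Both μ and the total size of the leaves are at most the optimal cost, and there are n−1 inner nodes. ∎

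The factor is tight up to a constant. Take a star with a large center, satellites of size 1, and selectivities close to 1. Multiplying the satellites first saves a factor approaching n/2.

Theorem 5 is analogous to the theorem of Seymour and Thomas on carvings with connected parts [18], which concerns undirected cuts.

### 2.4 Sizes as Directed Cuts

We regard each edge {u,v} as two arcs (u,v) and (v,u). An arc *leaves* S if its tail is in S and its head is not. The next lemma is a fractional form of Hakimi's orientation theorem [6].

**Lemma 6.** *For a non-degenerate query, there are arc weights w(u,v) ≥ 0 such that the total weight d(S) of the arcs leaving S satisfies*

$$d(S) \le \log|S| \le d(S) + \log|V| \qquad\text{for all } S\subseteq V. \tag{1}$$

*Proof.* Give each edge a supply log(1/f_{u,v}) and each node a capacity log n_v. If a set of edges has the set S of endpoints, then |S| ≥ 1 implies that its supply is at most the capacity of S. By the max-flow min-cut theorem, each edge can therefore split its supply between its two ends so that no capacity is exceeded.

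Let w(u,v) be the share that u receives from {u,v}, and let r(u) ≥ 0 be the unused capacity of u. In log|S|, the two shares of each edge inside S cancel against its selectivity. Hence

$$\log|S| = \sum_{u\in S} r(u) + d(S).$$

Since d(V) = 0, the sum of all r(u) is log|V|, and (1) follows. ∎

For the upper bounds, fix a non-degenerate query, such weights, and an arbitrary sequence t. Let N be the largest size of a relation and B the largest size of a prefix of t. Put a = log N and b = log B.

**Definition 7.** For U ⊆ V, the *width* of a sequence of U is the largest total weight of the arcs from a prefix to the rest of U. For real m > 0, let W(m) be the least non-negative number with the following property: for every connected U with #U ≤ m and every u ∈ U, some connected sequence of U begins with u and has width at most W(m).

Two consequences of (1) are used throughout. The arcs with a given tail weigh at most a in total. The restriction of t to any set U has width at most b.

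## 3 General Queries

### 3.1 Removing Cross Products

We first postpone each small component of a prefix of t until it becomes part of a large one.

**Lemma 8.** *Let U be connected and 0 < m < #U. Then U has a sequence with fewer than #U/m starts and width at most W(m) + a + b.*

*Proof.* Let v₁…v_p be the restriction of t to U, and let P_i = {v₁, …, v_i}. Call a component *large* if it has more than m nodes, and *small* otherwise. Let H_i be the union of the large components of P_i. Then

$$\emptyset = H_0 \subseteq H_1 \subseteq \dots \subseteq H_p = U.$$

If H_i ≠ H_{i−1}, the difference consists of v_i and the small components of P_{i−1} adjacent to v_i. We list v_i first, and then these components one after the other. For each component we use a connected sequence of width at most W(m) that begins with a neighbor of v_i.

A prefix arising in this step consists of v_i, some complete components of P_{i−1}, and a prefix of the sequence of at most one small component K. An arc leaving it within U is of one of three kinds:

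1. Its tail is v_i. These arcs weigh at most a.
2. It leaves P_{i−1}. These arcs weigh at most b.
3. It lies inside K. These arcs weigh at most W(m).

This proves the bound on the width.

Only v_i can be a start in this step. If it is one, it has no neighbor in H_{i−1}. Then H_i ∖ H_{i−1} is a whole large component and has more than m nodes. These differences are disjoint, so there are fewer than #U/m starts. ∎

For m = #U/2, the lemma yields a connected sequence, but its first node cannot be chosen. To use it recursively, we must walk from the prescribed node to that first node, and each step may add a to the width. We keep these walks short by cutting the graph at small breadth-first layers, a device familiar from the planar separator theorem [9].

**Lemma 9.** *For m ≥ 1, we have W(m) ≤ 11a√m + b log m.*

*Proof.* Let U be connected, p = #U and u ∈ U. By induction on p, we construct a connected sequence of U that begins with u and has width at most 11a√p + b log p. If p ≤ 121, any connected sequence from u will do, since its width is at most ap ≤ 11a√p.

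Let p > 121 and τ = √(p/2). Let L_i be the set of nodes at distance i from u within U. Call a layer *thin* if it has at most τ nodes. Both L₀ and the first empty layer are thin. If L_i and L_j are consecutive thin layers, then

$$j-i \le p/\tau+1 = 2\tau+1.$$

Suppose that L₀ ∪ … ∪ L_i has been listed. We list X = L_{i+1} ∪ … ∪ L_j one component K at a time.

By Lemma 8 with m = #K/2, the component K has a connected sequence σ of width at most W(p/2) + a + b. Take a shortest path in U from u to the first node of σ, and let P be its part in X. Then P lies in K, begins with a neighbor of L_i, and has at most 2τ+1 nodes. We list P, and then the remaining nodes of K in the order σ. Every node so listed has an earlier neighbor.

Consider a prefix arising while K is listed. The leaving arcs with tail in L_i ∪ L_j ∪ P weigh at most (4τ+1)a. Any other arc leaving the prefix within U has its tail strictly between the layers L_i and L_j. Its head is then in the same component of X, and this component must be K. Such an arc leaves the part of σ processed so far.

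By the induction hypothesis, the width is therefore at most

$$(4\tau+2)a + b + W(p/2) \;\le\; (15\tau+2)a + b\log p.$$

Finally, 15√(p/2) + 2 ≤ 11√p for p > 121. ∎

From now on, put

$$m := \frac{n}{c+2}.$$

Lemma 8 with U = V gives a sequence with at most c cross products. By (1) and |V| ≤ B, each of its prefixes S satisfies

$$\log|S| \le W(m)+a+2b. \tag{2}$$

If t is optimal, then N, B and the sum of all n_v are each at most OPT. In that case, for x ≥ 0,

$$W(m)\le x\cdot\max(a,b) \quad\Longrightarrow\quad OPT_c \le n\cdot OPT^{\,x+3}. \tag{3}$$

**Theorem 10.** *Consider a non-degenerate query with relations of size at most N. Any sequence whose prefixes have size at most B can be transformed in polynomial time into one with at most c cross products whose prefixes have size at most*

$$N^{1+11\sqrt m}\,B^{2+\log m}.$$

*Proof.* The bound follows from (2) and Lemma 9. Both lemmas are constructive. Lemma 9 computes layers and components, and through Lemma 8 it calls itself on disjoint sets with at most half as many nodes. Hence the total time is polynomial. ∎

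The transformation uses only G and the given sequence. Sizes and selectivities enter only into its analysis.

### 3.2 Queries That Need Cross Products

**Definition 11.** A *trap* is an acyclic orientation of a connected graph, together with a distinguished *entry* node. It has *resistance* at least κ if every connected sequence beginning with the entry has a prefix that is left by at least κ arcs of the orientation.

**Lemma 12.** *Let G consist of c+2 disjoint traps and a path that meets each trap exactly in its entry. If all traps have resistance at least κ and out-degree at most Δ, then e_c(G) ≥ κ/Δ.*

*Proof.* Orient the path from one end to the other. Its edges are bridges, so the resulting orientation of G is acyclic. Fix an integer q ≥ 2. Put q_x = q for each arc x of a trap, and q_x = 2 for each arc of the path.

Give x selectivity 1/q_x, and let n_v be the product of the q_x over all arcs with tail v. Then

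$$|S| = \prod_{x \text{ leaves } S} q_x. \tag{4}$$

In particular, the query is non-degenerate. In reverse topological order, all prefixes have size 1. Since n_v ≤ 2q^Δ, we obtain OPT ≤ 3nq^Δ.

A sequence with at most c cross products has at most c+1 starts, so some trap contains none. The restriction of the sequence to this trap begins with the entry and is connected. By (4), some prefix has size at least q^κ. Thus OPT_c ≥ q^κ, and the claim follows as q grows. ∎

The sizes (4) are those of an actual database. Introduce one attribute with domain {1, …, q_x} for each arc x. Let the relation of v contain all tuples with arbitrary values on its outgoing arcs and the value 1 on its incoming arcs. In the natural join of S, exactly the attributes of the leaving arcs remain free.

To bound resistances, we borrow from Cook's argument for pebbling pyramids [4]. The *critical prefix* of a sequence is the prefix just before the first sink. It contains no sink. Hence, if κ arc-disjoint directed paths lead from it to sinks, at least κ arcs leave it.

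**Theorem 13.** *Every connected graph G with n nodes satisfies*

$$e_c(G) \le 11\sqrt m+\log m+3.$$

*For all n and 0 ≤ c ≤ n−2, some connected planar graph G with n nodes and maximum degree at most four satisfies*

$$e_c(G)\ge \sqrt{m/2}-1.$$

*Proof.* The upper bound follows from (3) and Lemma 9.

The lower bound is trivial for m < 3. Otherwise, let h ≥ 1 be the largest integer with (h+1)(h+2)/2 ≤ m. The *pyramid* has the nodes (i,j) with i, j ≥ 0 and i+j ≤ h. Each node with i+j < h has arcs to (i+1,j) and (i,j+1). The entry is (0,0).

The critical prefix of a connected sequence contains (0,0) and some (i,j) with i+j = h−1. Being connected, it meets the lines with first coordinate 0, …, i and the lines with second coordinate 0, …, j. These h+1 lines are arc-disjoint directed paths ending in sinks. So the resistance is at least h+1.

Link the entries of c+2 pyramids by a path, and extend the path until there are n nodes. The graph is planar and has maximum degree at most four. The choice of h gives (h + 5/2)² > 2m. By Lemma 12, e_c(G) ≥ (h+1)/2 > √(m/2) − 1. ∎

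## 4 Tree Queries and Tree-Like Queries

### 4.1 Tree Queries

For trees we can determine the leading constant. The upper bound orders subtrees in the manner of Sethi and Ullman [17], with weights taken into account.

**Lemma 14.** *If G is a tree, then W(p) ≤ a(1 + ½ log p) for all p ≥ 1.*

*Proof.* We use induction on the number p of nodes of a subtree U, rooted at the prescribed node u. For a child x of u, let p_x be the number of nodes in its subtree, and write w(u,x) = aλ_x. For a set I of children, let λ(I) be the sum of their λ_x, so that λ(I) ≤ 1.

We claim that every non-empty I contains a child x with

$$p_x\,4^{\lambda(I)-\lambda_x} \le p. \tag{5}$$

Otherwise, with j = #I, convexity gives

$$1 > \sum_{x\in I}\frac{p_x}{p} > \sum_{x\in I}4^{\lambda_x-\lambda(I)} \ge j\,4^{\lambda(I)(1/j-1)} \ge j\,4^{1/j-1}.$$

The last expression equals 1 for j = 1, 2 and exceeds 1 for j ≥ 3. This is a contradiction.

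List u first. This prefix is left by weight at most a. While the set I of unlisted children is non-empty, choose x ∈ I satisfying (5) and list its whole subtree recursively from x. During this step, the weight leaving a prefix within U is at most

$$a(\lambda(I)-\lambda_x)+a(1+\log_4 p_x) \le a(1+\log_4 p). \qquad ∎$$

**Theorem 15.** *The largest exponent e_c(G) of a tree G with n nodes lies between ½ log m − ½ and ½ log m + 4.*

*Proof.* The upper bound follows from (3) and Lemma 14.

For the lower bound, orient a complete binary tree of height h ≥ 1 away from its root, which is the entry. The critical prefix contains the path from the root to the parent of some leaf. The arc to this leaf and the h side branches give h+1 arc-disjoint paths to sinks. So the resistance is at least h+1. The same holds if the edges are subdivided.

The claim is trivial for m < 3. Otherwise, choose h+1 = ⌊log(m+1)⌋, so that the trap has at most m nodes. Link c+2 copies by a path and extend it to obtain n nodes. Lemma 12 gives e_c(G) ≥ (h+1)/2 > ½ log m − ½. ∎

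Thus a bounded exponent on all tree queries requires Ω(n) cross products.

Since C_out has the ASI (adjacent sequence interchange) property [3], the algorithm of [7, 8] finds a connected sequence of least C_out for a tree query. We can now say how well it approximates the NP-complete problem in which cross products are admitted.

**Corollary 16.** *On non-degenerate tree queries with largest relation size N, the algorithm of [7, 8] approximates the least C_out of an arbitrary sequence within a factor of (n−1)N^{½ log n + 1}. For each n ≥ 14, there are such queries with arbitrarily large N on which its ratio is at least (N/2)^{½ log n − 1}/(n−1).*

*Proof.* By Lemma 14 and (1), some connected sequence has all prefixes of size at most |V|·N^{1+½ log n}. Every sequence has C_out ≥ |V|. This gives the upper bound.

For the lower bound, take the queries of Theorem 15 with c = 0 and q > 2. Here h ≥ 2, q² ≤ N ≤ 2q², and the least C_out is n−1. Every connected sequence has a prefix of size at least q^{h+1}. This exceeds N, so the prefix is counted in C_out. Finally, (h+1)/2 > ½ log n − 1. ∎

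### 4.2 Bounded Treewidth

Treewidth interpolates between the logarithm of Theorem 15 and the square root of Theorem 13.

**Lemma 17.** *If G has treewidth at most k, then W(p) ≤ W(p/2) + (k+2)a for all p > 0.*

*Proof.* Let U be connected with #U ≤ p, and let u ∈ U. There is a set Z of at most k+1 nodes such that each component of U ∖ Z has at most p/2 nodes [14]. Call an unlisted node *available* if it is u or has a listed neighbor. We repeatedly apply the first possible rule:

1. List an available node of Z.
2. List the next node of the component of U ∖ Z in progress.
3. Begin a new component at an available node, following a connected sequence of width at most W(p/2).

This produces a connected sequence of U beginning with u.

Consider the arcs leaving a prefix within U. Those with tail in Z weigh at most (k+1)a. By the first rule, all those from U ∖ Z to Z have the same tail, namely the node outside Z that was listed last. They weigh at most a. All other leaving arcs lie in the component in progress. ∎

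For the lower bound we thicken the binary tree.

**Lemma 18.** *For all integers ℓ, h ≥ 2, there is a trap with at most 2^{h+2}ℓ² nodes, treewidth less than 2ℓ, out-degree at most four, and resistance at least ℓ(h−1).*

*Proof.* Let T be the complete binary tree of height h, oriented away from the root, with every edge replaced by a path of 2ℓ arcs. We call these paths *segments*. The tree T has fewer than 2^{h+2}ℓ nodes.

The trap has a node (y,x) *over* y for each node y of T and each residue x modulo ℓ. Each arc (y,y′) of T gives *straight* arcs (y,x) → (y′,x) and *skew* arcs (y,x) → (y′,x+1). The entry is any node over the root.

The graph is connected, the orientation is acyclic, and the out-degree is at most four. The sets of nodes over the two ends of an arc of T are the bags of a tree decomposition of width 2ℓ−1.

Let S be the critical prefix of a connected sequence. Let y₀, …, y_h be the nodes of the original binary tree from the root to the leaf under the first sink. Then S contains a path from the entry to a node over the parent of y_h in T. Fix j with 1 ≤ j < h. Since T is a tree, some part P of this path leads from over y_{j−1} to over y_j and stays over the segment between them.

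Count the arcs of P with sign +1 if traversed forwards and −1 otherwise. Let α be the count for straight arcs and β the count for skew arcs. Then α + β = 2ℓ, so one of the following cases occurs.

- If β ≥ ℓ, the coordinate x takes all ℓ values along P. The straight arcs over the segment form ℓ disjoint directed paths, one for each value of x. So P meets all of them.
- If α ≥ ℓ, the residue of depth(y) − x takes all ℓ values along P. The skew arcs over the segment form ℓ disjoint directed paths, one for each such residue. Again P meets all of them.

In either case, ℓ disjoint directed paths over the segment lead from S to the ℓ nodes over y_j. Continue them by straight arcs to sinks, through the branch of y_j that does not contain y_h. For different j, the resulting paths lie over different arcs of T. We have thus found ℓ(h−1) arc-disjoint paths from S to sinks. ∎

**Theorem 19.** *Let 1 ≤ k ≤ √m. The largest exponent e_c(G) of a connected graph with n nodes and treewidth at most k is Θ(k log(2m/k²)), with absolute constants.*

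*Proof.* Apply Lemma 17 exactly ⌈log(m/k²)⌉ times, and then Lemma 9. This gives

$$W(m) \le (k+2)\,a\,\lceil\log(m/k^2)\rceil + 11ak + 2b\log k.$$

The upper bound follows from (3).

For k < 16, the lower bound follows from Theorem 15 and e_c(G) ≥ 1. For k ≥ 16, put ℓ = ⌊k/8⌋ and h = ⌊log(m/ℓ²)⌋ − 2. Then ℓ ≥ k/16 and h−1 > log(m/k²) + 2. The trap of Lemma 18 has at most m nodes and treewidth at most k. Link c+2 copies by a path and extend it to obtain n nodes. This does not raise the treewidth. By Lemma 12,

$$e_c(G) \ge \frac{\ell(h-1)}{4} \ge \frac{k}{64}\log\frac{4m}{k^2}. \qquad ∎$$

At k = ⌊√m⌋ we reach the general bound Θ(√m). Larger treewidth therefore does not change the order of the worst exponent.

### 4.3 When the Loss Is Polynomial

We finally identify the classes of query graphs, closed under passing to subqueries, on which rejecting all cross products costs only a fixed power.

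**Theorem 20.** *Let 𝒢 be a class of connected graphs that is closed under taking connected subgraphs. Then e₀ is bounded on 𝒢 if and only if 𝒢 has bounded pathwidth. A connected graph G of pathwidth k satisfies e₀(G) ≤ 2k+3.*

*Proof.* By [5], a connected graph of pathwidth k has a path decomposition X₁, X₂, … with bags of at most 2k+2 nodes such that every union X₁ ∪ … ∪ X_i is connected. List the new nodes bag by bag, keeping the sequence connected. The tail of an arc leaving a prefix lies in the current bag. So the width is at most (2k+2)a, and (1) gives OPT₀ ≤ n·OPT^{2k+3}.

Conversely, graphs that exclude a fixed forest as a minor have bounded pathwidth [13]. A graph containing a binary tree as a minor also contains a subdivision of it, because the tree has maximum degree at most three. Hence, if the pathwidth is unbounded, 𝒢 contains a subdivided complete binary tree of height h+1 for every h ≥ 1. Such a tree consists of two subdivided trees of height h and a path between their roots. By Lemma 12 and the proof of Theorem 15, its exponent is at least (h+1)/2. ∎

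## 5 Conclusion and Future Work

For non-degenerate queries, rejecting cross products can raise the optimal left-deep cost to a power of order √n, and no further. For tree queries, the power is ½ log n ± O(1). Admitting c cross products has the effect of replacing n by n/(c+2). Bushy trees lose at most a factor of n, so the large savings of cross products in left-deep trees can also be had by admitting bushy trees instead.

Two questions remain open. The first is the constant in front of √n, where Theorem 13 leaves a gap. The second concerns Theorem 10. The exponent of N has the right order, since our lower bounds have B = 1. We do not know whether the exponent of B can be made constant while that of N stays O(√m).
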